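# $L_q$-Closest-Point to Affine Subspaces at a Rate Governed by Their Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the minimization of the sum of the $q$-th powers of the distances to $k$ affine subspaces of $\mathbb R^N$, each of dimension less than $m$. For every $1\le q<2$, including $q=1$, we give a deterministic reweighting algorithm whose cost converges to the global minimum at the linear rate $e^{-c/m^2}$, where $c$ is a small absolute constant. An iteration takes $O(kNm^2)$ operations in exact arithmetic. Hence, given a ball containing a solution, the problem for lines or other subspaces of bounded dimension is solved in time linear in the input size and logarithmic in the accuracy. For fixed $1<q<2$, a second algorithm uses Weiszfeld steps with modified weights. It reaches relative error $\epsilon$ with $m^{(2-q)/(2+q)}\log(k/\epsilon)$ matrix inversions, up to factors logarithmic in $k$.

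**Keywords** Weiszfeld algorithm · affine subspaces · $L_q$ mean · linear convergence

## 1 Introduction / Literature Review

We give two algorithms for the $L_q$-closest-point problem whose speed is governed by the dimension of the subspaces. Let $\mathcal S_1,\dots,\mathcal S_k$, $k\ge2$, be proper affine subspaces of $\mathbb R^N$, and write

$$C_q(X)=\sum_{i=1}^k d(X,\mathcal S_i)^q,\qquad C^*=\min_X C_q(X),\qquad m=1+\max_i\dim\mathcal S_i .$$

Thus $m=1$ for points, $m=2$ for the lines that arise in triangulation, and $m=N$ for hyperplanes.

Aftab, Hartley and Trumpf [2] generalized the Weiszfeld algorithm to this problem for $1\le q<2$. Assuming a unique minimum, they prove that their iteration converges to the minimum of $C_q$ on some intersection of the subspaces, and that restarts or a special initialization lead to the global minimum. They obtain no rate.

By modifying the iteration we obtain global convergence at a linear rate that does not depend on the position of the subspaces. The subspaces may intersect, and the minimum need not be unique. As in [2], we assume that no direction is parallel to all the subspaces; such directions can be factored out.

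**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $1\le q<2$, and let $\hat X^t$ be the best point recorded in $t\ge1$ iterations of Algorithm 1.*

*(a) If the algorithm starts from a ball of radius $R_0$ containing a minimizer, then*
$$\big(C_q(\hat X^t)/k\big)^{1/q}\le (C^*/k)^{1/q}+2R_0\,e^{-ct/m^2}.$$

*(b) If it starts from the $L_2$ solution as in section 4, at a one-time cost of $O(kmN^2+N^3)$ operations, then*
$$C_q(\hat X^t)\le\big(1+3k\,e^{-ct/m^2}\big)\,C^*.$$

*Each iteration takes $O(kNm^2)$ operations.*

Each subspace is given by a point and an orthonormal basis. We count exact real operations, including powers, and charge $O(l^2N)$ for a singular value decomposition of an $l\times N$ matrix. In case (a), additive error $\epsilon R_0$ in the $q$-mean distance therefore costs $O(kNm^4\log(1/\epsilon))$ operations.

For $q>1$ the power of $m$ can be reduced, using more expensive steps.

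**Theorem 2** *Let $1<q<2$, $\gamma=(2-q)/(2+q)$ and $0<\epsilon<1$. Algorithm 2 finds a point with $C_q\le(1+\epsilon)C^*$ using*
$$O_q\big(m^{\gamma}\,\log k\,\log\log(4k)\,\log(k/\epsilon)\big)$$
*inversions of matrices $\sum_i w_iM_i$, where $M_i$ is the projector onto the normal space of $\mathcal S_i$. Each of its iterates minimizes a weighted sum of squared distances. The inverses also supply the leverage scores used to choose the weights.*

**Weiszfeld algorithms.** The original algorithm for points is due to Weiszfeld [19], and Beck and Sabach [3] prove a sublinear rate for it. The work closest to Theorem 1 is that of Cohen, Lee, Miller, Pachocki and Sidford [7]. For points and $q=1$ they give a randomized algorithm with relative error $\epsilon$ that takes $O(kN\log^3(k/\epsilon))$ operations. We know of no earlier algorithm of this kind for lines or higher-dimensional subspaces. For the different problem of the smallest ball meeting all the subspaces, Gao, Langberg and Schulman [11] obtained core-sets whose size depends only on $m$ and the accuracy.

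**Sums of norms and regression.** The general iteration bounds grow polynomially with $k$ or $N$. For $q=1$ they include $\tilde O(\sqrt k)$ interior-point steps [20], $\tilde O(N)$ cutting-plane steps [18], $k^{1/3}\mathrm{poly}(\log k,1/\epsilon)$ least-squares solves [5], and $\tilde O(\sqrt N/\epsilon)$ solves [16].

For hyperplanes and $1<q<2$, $\tilde O_q(k^\gamma)$ solves suffice [1, 9]. Jambulapati, Liu and Sidford [13] obtained $\tilde O_q(N^{(2-q)/2})$ and asked for $\tilde O_q(N^\gamma)$. For hyperplanes this exponent follows from the later randomized sparsification of [12]. Theorem 2 covers subspaces of any codimension and replaces $N$ by $m\le N$, although it counts inversions and not individual solves. Theorem 1 is aimed at $m$ much smaller than $k$ and $N$. For hyperplanes and $q=1$, the $\tilde O(\sqrt N)$ bound of [14] remains better.

**Ideas taken from earlier work.** That the Hessian has few small eigenvalues is, for points, the central observation of [7]. Algorithm 1 combines the rank-one cut of the ellipsoid method [17] with the use of quadratic lower bounds in geometric descent [4]. Algorithm 2 uses width reduction with monotone weights [6, 10] and floors in the style of regularized Lewis weights [13], computed by the contraction of [8]. The new ingredient is a pair of determinant potentials that behave as if the space had dimension $O(m)$.

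## 2 From Points to Subspaces

Choose $C_i\in\mathcal S_i$, and set $r_i(X)=M_i(X-C_i)$ and $d_i(X)=\|r_i(X)\|$. For positive weights $w$, the minimizer of $\sum_i w_id_i(X)^2$ solves a linear system with matrix $H(w)=\sum_iw_iM_i$. Put $W=\sum_iw_i$.

For points, $H(w)=WI$. In general, if $P_i$ are orthogonal projectors of rank at least $N-m$, then

$$0\preceq\sum_iw_iP_i\preceq WI,\qquad \operatorname{tr}\Big(WI-\sum_iw_iP_i\Big)\le mW. \tag{1}$$

Whatever the weights, at most $2m$ eigenvalues can be smaller than $W/2$.

We also use the standard majorization

$$d^q\le\varphi(d,\rho):=\tfrac q2\rho^{q-2}d^2+\big(1-\tfrac q2\big)\rho^q\qquad(\rho>0), \tag{2}$$

in which equality holds for $\rho=d$.

## 3 $L_q$-Closest-Point to Subspaces

In sections 3 and 4 let $n=2m$, and assume $N>n$. If this fails, replace each $\mathcal S_i$ by $\mathcal S_i\times\{0\}\subset\mathbb R^{n+1}$. This preserves $m$ and $C^*$, and deleting the new coordinates of a point does not increase its cost.

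For a positive-definite matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_N$, let $[A]$ be the matrix with the same eigenvectors and eigenvalues $\min(\lambda_j,\lambda_n)$. Define

$$\Psi(A)=\sum_{j=1}^n\log\lambda_j .$$

Then $[A]\preceq A$ and $\Psi([A])=\Psi(A)$. The function $\Psi$ is monotone in the semidefinite order, and $\Psi(\beta A)=\Psi(A)+n\log\beta$.

The algorithm maintains an ellipsoid $E=\{X+h: h^TAh\le1\}$ with $A=[A]$. Equivalently,

$$\Sigma:=A^{-1}=a^2I+\Sigma_0,\qquad \Sigma_0\succeq0,\qquad\operatorname{rank}\Sigma_0<n .$$

### 3.1 Properties of the cost on an ellipsoid

Write $r_i$ and $d_i$ for the values at the centre $X$, and define

$$\tau_i=\big(a^2+\operatorname{tr}(M_i\Sigma_0)\big)^{1/2},\qquad w_i=(d_i+\tau_i)^{q-2},\qquad \eta=\frac1{240n}.$$

If $X+h\in E$, then $\|M_ih\|^2\le\lambda_{\max}(M_i\Sigma M_i)\le\tau_i^2$. So the $w_i$ are the Weiszfeld weights with each distance enlarged by the uncertainty in it. They are finite even when $X\in\mathcal S_i$.

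Call $i$ *near* if $d_i<\eta\tau_i$, and *far* otherwise. Put $P_i=M_i$ for near $i$, and $P_i=M_i-r_ir_i^T/d_i^2$ for far $i$. These are projectors of rank at least $N-m$. Set

$$Q=\sum_iw_iP_i,\qquad g=q\sum_{i\text{ far}}d_i^{q-2}r_i,\qquad G=(g^T\Sigma g)^{1/2},$$

$$\Gamma=\operatorname{tr}(Q\Sigma_0)+nWa^2,\qquad R=G+\Gamma,\qquad s=\max\big(0,\ a\|g\|-482\,\Gamma\big).$$

Finally, let $Y=X-ag/\|g\|$, or $Y=X$ if $g=0$.

**Lemma 1** *For every $X+h\in E$,*
$$2\,C_q(X+h)-2\,C_q(X)\ge2g^Th+h^TQh-8\eta\Gamma. \tag{3}$$
*Moreover, $\min\big(C_q(X),C_q(Y)\big)\le C_q(X)-s$.*

*Proof.* Note first that

$$\sum_{i\text{ near}}w_i\tau_i^2\le Wa^2+\operatorname{tr}(Q\Sigma_0)\le\Gamma. \tag{4}$$

Let $i$ be far. Write $d_i(X+h)^2=x^2+y^2$, where $x=d_i+r_i^Th/d_i$ and $y^2=h^TP_ih$. We have $x^2+y^2\le(d_i+\tau_i)^2$. Concavity of $u^{q/2}$ and convexity of $|x|^q$ give

$$d_i(X+h)^q\ge|x|^q+\tfrac q2w_iy^2\ge d_i^q+qd_i^{q-2}r_i^Th+\tfrac12w_i\,h^TP_ih .$$

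Let $i$ be near. Since $\|M_ih\|^2\le2d_i(X+h)^2+2d_i^2$ and $w_id_i^2\le d_i^q$,

$$d_i(X+h)^q\ge w_i\,d_i(X+h)^2\ge d_i^q+\tfrac12w_i\,h^TP_ih-2d_i^q .$$

Here $d_i^q\le\eta\tau_i^q\le2\eta w_i\tau_i^2$. Summing over $i$ and using (4) proves (3).

For the second claim we may suppose $g\ne0$. If $i$ is far, then $d_i^{q-2}\le(1+1/\eta)w_i\le480nw_i$. By (2) with $\rho=d_i$, moving from $X$ to $Y$ changes the sum of the far terms by at most

$$-a\|g\|+480nWa^2\le-a\|g\|+480\,\Gamma .$$

Each near term at $Y$ is at most $(d_i+\tau_i)^q\le2w_i\tau_i^2$. By (4), $C_q(Y)\le C_q(X)-a\|g\|+482\,\Gamma$. □

### 3.2 The iteration

Fix $\kappa=10^{-4}$.

**Algorithm 1.** *Reweighting with an ellipsoid.* Given $(X,A)$, repeat the following steps.

1. Compute the quantities of section 3.1, and record $X$ and $Y$.
2. Put
$$\alpha=\frac{\kappa}{16nR},\qquad\omega=\alpha Wa^2,\qquad A'=A+\alpha\Big(Q+\frac{gg^T}R\Big).$$
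Choose a symmetric $\hat A$ with $(1-\omega/20)A'\preceq\hat A\preceq A'$.
3. With $\beta=1+\alpha\big(\Gamma/(10n)-2s\big)+8\alpha^2G^2$, replace $(X,A)$ by
$$X^+=X-2\alpha\hat A^{-1}g,\qquad A^+=[\hat A]/\beta .$$

Since $s\le G\le R$ and $Wa^2\le R$, we have $\beta>0$ and $\hat A\succeq A/2$. The new centre minimizes a reweighted quadratic model, in which $A$ retains the earlier models.

### 3.3 Computing the update

The choice $\hat A=A'$ is allowed, but it requires an $N\times N$ eigendecomposition. The tolerance in step 2 lets us avoid this.

We use Frequent Directions [15]. Given a matrix $Z$ with $\nu$ rows and $N$ columns, and an even integer $l$, this deterministic method computes in $O(\nu Nl)$ operations a matrix $\hat Z$ with $l$ rows such that

$$0\preceq Z^TZ-\hat Z^T\hat Z\preceq\frac{2\|Z\|_F^2}{l}\,I .$$

**Lemma 2** *An iteration of Algorithm 1 can be carried out in $O(kNm^2)$ operations.*

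*Proof.* Store $\Sigma_0$ by its nonzero eigenvalues and their eigenvectors. Multiplying a vector by $M_i$ or $P_i$ costs $O(Nm)$, so step 1 costs $O(kNm^2)$.

Let $\Pi$ be the projector onto $\ker\Sigma_0$, and let $B=WI-Q=\sum_iw_i(I-P_i)$. Then $\Pi B\Pi=Z^TZ$ for a matrix $Z$ with at most $km$ rows, computable in $O(kNm^2)$ operations. By (1), $\|Z\|_F^2\le mW$.

Apply Frequent Directions with $l=40m$, and put $\hat B=\hat Z^T\hat Z$. Since $0\preceq\hat B\preceq\Pi B\Pi$, the error is supported on the range of $\Pi$. Hence $0\preceq\Pi B\Pi-\hat B\preceq\frac W{20}\Pi$. Therefore

$$\hat Q=WI-(B-\Pi B\Pi)-\hat B-\tfrac W{20}\Pi\qquad\text{satisfies}\qquad Q-\tfrac W{20}\Pi\preceq\hat Q\preceq Q .$$

As $\Pi\preceq a^2A\preceq a^2A'$, the matrix $\hat A=A+\alpha(\hat Q+gg^T/R)$ meets the requirement of step 2.

The matrix $B-\Pi B\Pi$ has rank at most $2n$, and is found by applying $B$ to the stored eigenvectors. Thus $\hat A$ is a multiple of $I$ plus an explicit matrix of rank $O(m)$. Step 3 then costs $O(Nm^2)$. □

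## 4 Convergence

We check two properties of an iteration: it discards no point better than those recorded, and it increases $\Psi$.

**Lemma 3** *The new ellipsoid contains every point of $E$ whose cost is at most $\min(C_q(X),C_q(Y))$.*

*Proof.* Let $X+h$ be such a point, and put $\zeta=g^Th$. Lemma 1 gives

$$2\zeta+h^TQh\le8\eta\Gamma-2s .$$

In particular $\zeta\le4\eta\Gamma$. Also $|\zeta|\le G\le R$, so

$$2\zeta+\zeta^2/R\le2\zeta+2|\zeta|\le16\eta\Gamma .$$

Add these two displays, multiply by $\alpha$, and add $h^TAh\le1$. Since $\hat A\preceq A'$ and $24\eta=1/(10n)$,

$$h^T\hat Ah+4\alpha g^Th\le1+\alpha\big(\Gamma/(10n)-2s\big).$$

Completing the square adds $4\alpha^2g^T\hat A^{-1}g\le8\alpha^2G^2$. Hence $(X+h-X^+)^T\hat A(X+h-X^+)\le\beta$. The claim follows from $[\hat A]\preceq\hat A$. □

**Lemma 4** $\ \Psi(A^+)\ge\Psi(A)+\kappa^2/(32n)$.

*Proof.* We first compare $A'$ with $A$. Put $\bar Q=Q+gg^T/R$ and $z=\alpha a^2\|g\|^2/R$.

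By (1), $A+\alpha Q\preceq a^{-2}(1+\omega)I$. By interlacing, all eigenvalues of $A'$ except the largest are at most $a^{-2}(1+\omega)$. The largest is at most $a^{-2}(1+\omega+z)$. The $N-n$ largest eigenvalues of $A$ equal $a^{-2}$. Therefore

$$\Psi(A')-\Psi(A)\ge\log\frac{\det A'}{\det A}-(N-n-1)\log(1+\omega)-\log(1+\omega+z). \tag{5}$$

Next,

$$\frac{\det A'}{\det A}=\det\big(I+\alpha\bar Q^{1/2}\Sigma\bar Q^{1/2}\big)=\det(U+V),$$

where

$$U=I+\alpha a^2Q,\qquad V=\alpha a^2gg^T/R+\alpha\bar Q^{1/2}\Sigma_0\bar Q^{1/2}\succeq0 .$$

By (1), the eigenvalues of $U$ are $1+\omega x_j$, with $0\le x_j\le1$ and $\sum_jx_j\ge N-m$. Since $1+\omega x\ge(1+\omega)^x$ on $[0,1]$, we get $\det U\ge(1+\omega)^{N-m}$. Also

$$\det(U+V)\ge\det U\,\big(1+\operatorname{tr}(U^{-1}V)\big)\ge\det U\,\Big(1+\frac{\operatorname{tr}V}{1+\omega}\Big).$$

Substituting in (5) removes the dependence on $N$:

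$$\Psi(A')-\Psi(A)\ge(n-m)\log(1+\omega)+\log\frac{1+\omega+\operatorname{tr}V}{1+\omega+z}.$$

Now

$$\operatorname{tr}V-z=\alpha\operatorname{tr}(Q\Sigma_0)+\alpha\,\frac{G^2-a^2\|g\|^2}R\ge0,\qquad \omega+\operatorname{tr}V\le\alpha R\le\tfrac14 .$$

Using $\log(x/y)\ge(x-y)/x$ and $n-m=n/2$, we obtain

$$\Psi(A')-\Psi(A)\ge\tfrac25\alpha\Gamma+\tfrac45\alpha\,\frac{G^2-a^2\|g\|^2}R .$$

Passing from $A'$ to $\hat A$ lowers $\Psi$ by at most $-n\log(1-\omega/20)\le n\omega/10\le\alpha\Gamma/10$. Division by $\beta$ lowers it by $n\log\beta\le n(\beta-1)$. Altogether,

$$\Psi(A^+)-\Psi(A)\ge\alpha\Big\{\frac\Gamma5+\frac45\,\frac{G^2-a^2\|g\|^2}R+2ns\Big\}-8n\alpha^2G^2. \tag{6}$$

The three terms in braces are nonnegative, and one of them is at least $\kappa R$:

1. If $\Gamma\ge R/2000$, the first term is at least $\kappa R$.
2. If $\Gamma<R/2000$ and $a\|g\|\le G/2$, then $G>0.999R$, and the second term exceeds $R/2$.
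3. If $\Gamma<R/2000$ and $a\|g\|>G/2$, then $s>0.499R-0.241R>R/4$.

So the right side of (6) is at least $\alpha\kappa R-8n\alpha^2R^2=\kappa^2/(32n)$. □

*Proof of Theorem 1.* Let $E_t$ be the ellipsoid after $t$ iterations, with matrix $A_t$. Suppose that $E_0$ contains a minimizer $X^*$. By Lemma 3 and induction, $E_t$ contains every point of $E_0$ of cost at most $C_q(\hat X^t)$.

For $0<\theta\le1$ put $K_\theta=X^*+\theta(E_0-X^*)\subset E_0$. If $K_\theta\subset E_t$, then taking difference sets gives $A_t\preceq\theta^{-2}A_0$. Lemma 4 then implies

$$\frac{\kappa^2t}{32n}\le\Psi(A_t)-\Psi(A_0)\le2n\log\frac1\theta .$$

Put $c=\kappa^2/256$ and $\theta_t=e^{-ct/m^2}$. For $\theta>\theta_t$ the set $K_\theta$ is not contained in $E_t$, so it has a point of cost greater than $C_q(\hat X^t)$. Letting $\theta$ decrease to $\theta_t$ gives

$$C_q(\hat X^t)\le\max_{K_{\theta_t}}C_q. \tag{7}$$

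(a) Here $A_0=R_0^{-2}I$. Every point of $K_{\theta_t}$ is within $2R_0\theta_t$ of $X^*$, and $(C_q/k)^{1/q}$ is $1$-Lipschitz. The claim follows from (7).

(b) Let $X^0$ be the $L_2$ solution, $H=\sum_iM_i$ and $\nu=C_q(X^0)^{1/q}$. If $\nu=0$ there is nothing to do. Otherwise start from $X^0$ with $A_0=[H]/\nu^2$. Forming and diagonalizing $H$ has the stated cost.

We have the identity

$$\sum_id_i(X^0+h)^2=\sum_id_i(X^0)^2+h^THh .$$

Since the $\ell_2$ norm is at most the $\ell_q$ norm, $\sum_id_i(X^*)^2\le\nu^2$. Hence $X^*\in E_0$. By Hölder's inequality and the optimality of $X^0$ for the $L_2$ cost,

$$C_q(X^0)\le k^{1-q/2}\,C^*. \tag{8}$$

By (1), $\lambda_n(H)\ge k/2$ and $\lambda_N(H)\le k$, so $H\preceq2[H]$. The identity now gives $\sum_id_i^2\le3\nu^2$ on $E_0$. Thus, on $E_0$,

$$C_q\le3k^{1-q/2}\nu^q\le3kC^* .$$

By convexity, $C_q\le(1+3k\theta_t)C^*$ on $K_{\theta_t}$, and (7) applies.

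The cost per iteration is given by Lemma 2. □

## 5 Weiszfeld Steps Alone for $q>1$

For $q>1$ the cost is curved in every normal direction, and the ellipsoid can be dispensed with. In this section $1<q<2$, $p=q/(q-1)$, and no padding is used, so $m\le N$. Note that $\gamma=(p-2)/(3p-2)$.

### 5.1 Leverage of a subspace

Define

$$\sigma_i(w)=\lambda_{\max}\big(M_iH(w)^{-1}M_i\big),\qquad\psi(w)=\log\det H(w)-(N-m)\log W .$$

Thus $\sigma_i$ is the least constant with $\|M_ih\|^2\le\sigma_i\,h^TH(w)h$ for all $h$. In particular $w_i\sigma_i\le1$. The usual block leverage scores are traces, and they sum to $N$. The next lemma shows that the scores $w_i\sigma_i$ sum to at most $m$.

**Lemma 5** *We have $\sigma_i\le\partial\psi/\partial w_i$ and $\sum_iw_i\sigma_i\le m$. If $w/\Lambda\le w'\le w$ coordinatewise, then $\sigma_i(w)\le\sigma_i(w')\le\Lambda\sigma_i(w)$ and*
$$\sum_i\sigma_i(w)(w_i-w_i')\le\psi(w)-\psi(w')\le m\log\Lambda. \tag{9}$$

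*Proof.* Since $H\preceq WI$, we have $M_iH^{-1}M_i\succeq M_i/W$. This matrix therefore has at least $N-m+1$ eigenvalues that are at least $1/W$. Hence

$$\frac{\partial\psi}{\partial w_i}=\operatorname{tr}(M_iH^{-1})-\frac{N-m}W\ge\sigma_i .$$

The identity $\psi(tw)=\psi(w)+m\log t$ gives $\sum_iw_i\,\partial\psi/\partial w_i=m$, which bounds the sum.

The comparison of the $\sigma_i$ follows from $H(w)/\Lambda\preceq H(w')\preceq H(w)$. Integrating the gradient of $\psi$ along the segment from $w'$ to $w$ gives the left inequality in (9). As $\psi$ is nondecreasing in each weight, $\psi(w')\ge\psi(w/\Lambda)$, which gives the right inequality. □

### 5.2 Algorithm

The weights are $w_i=\rho_i^{q-2}$, for positive radii $\rho_i$. Let $\theta\in(0,\frac12]$ be a constant depending only on $q$, to be fixed in Lemma 6. Put

$$L=\Big\lceil\log_2\frac{96k}{(q-1)\theta}\Big\rceil,\qquad T=\lceil m^\gamma L\rceil .$$

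**Algorithm 2.** *Weiszfeld with leverage floors.* Start with the $L_2$ solution $X^0$ and $\Delta=C_q(X^0)$, stopping if $\Delta=0$. Repeat the following round.

1. Set $\mu=\theta\Delta/(mL)$ and $\rho_i=\max\big(d_i(X^0),(\theta\Delta/k)^{1/q}\big)$.
2. For $t=1,\dots,T$:
   - (a) While $\mu\sigma_i(w)>2\rho_i^2$ for some $i$, replace all the radii simultaneously by $\max\big(\rho_i,\sqrt{\mu\sigma_i(w)}\big)$.
   - (b) Let $X^t$ minimize $\sum_iw_id_i(X)^2$.
   - (c) Replace each $\rho_i$ by $\max(\rho_i,d_i(X^t))$.
3. Replace $X^0$ by the best of $X^0,\dots,X^T$, and $\Delta$ by $(1-\theta)\Delta$.

### 5.3 Convergence

**Lemma 6** *There is $\theta>0$, depending only on $q$, such that every round preserves the inequality $C_q(X^0)-C^*\le\Delta$.*

*Proof.* The letter $K$ denotes constants that depend on $q$ but not on $\theta$. A superscript $t$ or $*$ denotes evaluation at $X^t$ or at the minimizer $X^*$.

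*Level sets.* Away from the origin, the Hessian of $\|r\|^q$ is at least $q(q-1)\|r\|^{q-2}I$. Integrate along the segment from $X^*$ to $X$. If $C_q(X)-C^*\le2\Delta$, this gives

$$\sum_i\max\big(d_i(X),d_i^*\big)^{q-2}\,\|r_i(X)-r_i^*\|^2\le\frac{4\Delta}{q-1}, \tag{10}$$

where terms with both distances zero are omitted. When one of the two distances exceeds twice the other, the term is at least a quarter of the $q$-th power of the larger. Applying this to $X^0$, we get

$$\sum_{i\in I}(d_i^*)^q\le\frac{16\Delta}{q-1},\qquad\text{where } I=\{i:d_i^*>2d_i^0\}. \tag{11}$$

Applying it to both $X^0$ and $X$ shows that every such $X$ satisfies

$$d_i(X)\le\bar\rho_i:=\frac{48}{q-1}\big(d_i^0+\Delta^{1/q}\big). \tag{12}$$

The initial radii lie between $2^{-L}\bar\rho_i$ and $\bar\rho_i$.

*A decreasing potential.* Put $J(X,\rho)=\sum_i\varphi(d_i(X),\rho_i)$. We claim that $J+\frac q2\mu\psi$ never increases.

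Suppose that a pass of (a) raises $\rho_i$ to $\rho_i'$, so that $\rho_i'^2=\mu\sigma_i(w)$. The inequality $\varphi(\rho_i',\rho_i')\le\varphi(\rho_i',\rho_i)$ shows that the $i$-th term of $J$ grows by at most

$$\big(1-\tfrac q2\big)(\rho_i'^q-\rho_i^q)\le\tfrac q2\mu\,\sigma_i(w)(w_i-w_i').$$

By (9), the decrease of $\frac q2\mu\psi$ pays for this. Step (c) increases neither $J$ nor $\psi$.

Let $b^t$ denote the radii used in step (b). By the normal equations, that step lowers $J$ by $\frac q2e_t$, where

$$e_t=\sum_i(b_i^t)^{q-2}\|r_i^t-r_i^{t-1}\|^2 .$$

Initially $J\le C_q(X^0)+\theta\Delta$. As long as all $\rho_i\le\bar\rho_i$, (9) shows that $\frac q2\mu\psi$ has fallen by at most $\mu mL=\theta\Delta$. Hence

$$C_q(X^t)\le J(X^t,b^t)\le C_q(X^0)+2\theta\Delta-\tfrac q2\sum_{j\le t}e_j. \tag{13}$$

The condition $\rho_i\le\bar\rho_i$ does persist, by induction. A radius raised in (a) satisfies $\rho_i'^2\le\mu\rho_i^{2-q}$, so $\rho_i'^q\le\mu\le\Delta$. A radius raised in (c) is bounded by (12), which applies because of (13).

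*If progress is small, the gap is small.* If some $C_q(X^t)\le C_q(X^0)-\theta\Delta$, the lemma holds. Suppose there is no such $t$. Then (13) gives

$$\sum_te_t\le6\theta\Delta,\qquad J(X^t,b^t)-C_q(X^t)\le3\theta\Delta. \tag{14}$$

Fix $t$ and omit its superscript. By convexity and the normal equations,

$$C_q(X^t)-C^*\le q\sum_i\big(d_i^{q-2}-b_i^{q-2}\big)\,r_i^T(r_i-r_i^*), \tag{15}$$

where a term with $d_i=0$ is zero. Say that $i$ *jumps* at time $t$ if $d_i>2b_i$.

*Terms that do not jump.* Put $h_i=\|r_i-r_i^*\|$ and $\xi_i=|1-d_i/b_i|\le1$. Since $|x^{2-q}-1|\le|x-1|$, the $i$-th term of the sum in (15) is at most $d_i^{q-1}\xi_ih_i$. For $0<\delta\le1$,

$$d_i^{q-1}\xi_ih_i\le2\delta\,(d_i+h_i)^{q-2}h_i^2+\delta^{-1/(q-1)}d_i^q\xi_i^2. \tag{16}$$

To verify (16), scale so that $d_i=1$. For $h\le1$ use $\xi h\le\delta h^2+\xi^2/\delta$. For $h>1$ use $\xi h\le\delta h^q+\delta^{-1/(q-1)}\xi^p$ and $\xi^p\le\xi^2$. In both cases use $\min(h^2,h^q)\le2(1+h)^{q-2}h^2$.

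By (10), the first terms on the right of (16) sum to at most $K\delta\Delta$. For the second terms, note that if $d\le2b$ then

$$\varphi(d,b)-d^q=\tfrac{q(2-q)}2\int_d^b\rho^{q-3}(\rho^2-d^2)\,d\rho\ge\tfrac{q(2-q)}8\,b^{q-2}(b-d)^2 .$$

With (14), this gives $\sum d_i^q\xi_i^2\le K\theta\Delta$. Taking $\delta=\theta^{1/p}$, the terms that do not jump contribute at most $K\theta^{1/p}\Delta$ to (15).

*Terms that jump.* Put $u_i^t=b_i^{q-2}(d_i-b_i)$ if $i$ jumps at time $t$, and $u_i^t=0$ otherwise. The $i$-th term of the sum in (15) is then at most

$$b_i^{q-2}d_i\,(d_i^*-d_i)_+\le2u_i^td_i^* .$$

It can be positive only if $d_i^*>2b_i\ge2d_i^0$, that is, only for $i\in I$.

Write $v_i=\|r_i^t-r_i^{t-1}\|$. Since $b_i\ge d_i^{t-1}$, we have $d_i-b_i\le v_i$. The exit condition of (a) gives $v_i^2\le\sigma_ie_t\le2b_i^2e_t/\mu$. Using $pq=p+q$,

$$\sum_i(u_i^t)^p\le\sum_ib_i^{q-2}v_i^2\,(v_i/b_i)^{p-2}\le e_t\,(2e_t/\mu)^{(p-2)/2}. \tag{17}$$

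By (14), at least $T/2$ times $t$ satisfy $e_t\le12\theta\Delta/T$. At these times $2e_t/\mu\le24mL/T$. Let $\bar u_i$ be the average of $u_i^t$ over them.

A jump more than doubles $\rho_i$, so each index jumps at most $L$ times. Hölder's inequality, (14) and (17) yield

$$\sum_i\bar u_i^{\,p}\le\Big(\frac2T\Big)^pL^{p-1}\cdot6\theta\Delta\,\Big(\frac{24mL}T\Big)^{(p-2)/2}\le K\theta\Delta .$$

The last step uses $T^{(3p-2)/2}\ge m^{(p-2)/2}L^{(3p-2)/2}$. By (11) and Hölder's inequality, $\sum_{i\in I}\bar u_id_i^*\le K\theta^{1/p}\Delta$.

Now average (15) over the same times, and use $C_q(X^t)>C_q(X^0)-\theta\Delta$. This gives

$$C_q(X^0)-C^*\le(\theta+K\theta^{1/p})\Delta .$$

Choose $\theta$ so that $\theta+K\theta^{1/p}\le\frac12$. Then $X^0$ itself is within $(1-\theta)\Delta$ of the minimum. □

*Proof of Theorem 2.* Initially $\Delta\le kC^*$, by (8). By Lemma 6, $\lceil\theta^{-1}\log(k/\epsilon)\rceil$ rounds suffice. Each round has $T=O_q(m^\gamma\log k)$ steps.

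It remains to bound the loop in (a). Put $\Lambda=\max_i\mu\sigma_i/\rho_i^2$. Since $\sigma_i\le\rho_i^{2-q}$ and $\rho_i^q\ge\theta\Delta/k$, we have $\Lambda\le k$.

One pass multiplies each radius by at most $\sqrt\Lambda$, so it divides each weight by at most $\sqrt\Lambda$. By Lemma 5, each $\sigma_i$ then grows by a factor of at most $\sqrt\Lambda$. The new radii satisfy $\rho_i^2\ge\mu\sigma_i$ with the old $\sigma_i$, so the new value of $\Lambda$ is at most $\sqrt\Lambda$.

The loop therefore ends after at most $\lceil\log_2\log_2k\rceil$ passes. One inverse is computed on entry and one after each pass, and the last of them also gives $X^t$. □

## 6 Conclusion

The convergence theorem of [2] has been strengthened to a global linear rate for all $1\le q<2$, with an exponent depending only on the dimension of the subspaces. For lines, this rate is the same for every number of lines, every ambient dimension and every configuration.

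Both theorems concern modified iterations in exact arithmetic, and give no rate for the unmodified iteration of [2]. The constant $c$ obtained here is very small, and we have made no numerical experiments. We do not know whether the factor $m^2$ for $q=1$ can be reduced to $\sqrt m$ up to logarithms, as is possible for hyperplanes.
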